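# Necessary and Sufficient Conditions for Newton Differentiability of Convex Functions in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous convex function on an open convex subset $U$ of a Banach space. Brokate and Ulbrich showed that $\partial f$ is a Newton derivative if it is norm upper semicontinuous. We prove that $f$ has a Newton derivative of any kind in $U$ if and only if $\partial f$ is one, and if and only if, at every $x\in U$, the Hausdorff distance between $\partial f(B_{2r}(x))$ and $\partial f(B_r(x))$ tends to zero with $r$. The main tool is a multidirectional mean value inequality for Lipschitz functions. It also shows that a Banach space with a locally Lipschitz, Newton differentiable bump function is an Asplund space. As applications, a bounded linear operator $A$ is compact if and only if $f_0\circ A$ has a Newton derivative for every continuous convex $f_0$, and the maximum functional on $C[a,b]$ or $W^{1,1}(a,b)$ has no Newton derivative in any nonempty open set. We also characterize Newton differentiability of operators $(Fx)(p)=f(x,p)$ into $L^q$, $1\le q<\infty$, when $f$ is convex in $x$ with local Lipschitz bounds in $L^q$.

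**AMS subject classifications.** 49J52, 46G05, 46B20, 49M15

**Key words.** convex function, Newton derivative, semismooth, Bouligand derivative, mean value inequality, Asplund space, maximum functional

## 1. Introduction

The semismooth Newton method for a nonsmooth equation

$$F(x)=0$$

replaces the derivative of $F$ by a Newton derivative. If its values have uniformly bounded inverses near a solution, the iteration converges locally at a superlinear rate [7, 21]. Newton derivatives are not unique. Hence, when the natural candidate fails for a given mapping, it remains to be decided whether another choice would succeed.

We settle this question for a continuous convex function $f$ on an open convex subset $U$ of a Banach space $X$. Our starting point is the work of Brokate and Ulbrich [6]. They prove that $\partial f$ is a Newton derivative at $x$ if $f$ is Bouligand differentiable at $x$. By a theorem of Gregory [16], the latter property is equivalent to norm upper semicontinuity of $\partial f$ at $x$. They also show that this sufficient condition holds for $f=f_0\circ A$ with $f_0$ continuous and convex and $A$ compact, and that it is not necessary at an individual point.

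Our main result (Theorems 3.1 and 3.3) is that $f$ has *some* Newton derivative in $U$ if and only if $\partial f$ is one, and that this happens if and only if

$$\lim_{r\downarrow0}\ \sup_{y^*\in\partial f(B_{2r}(x))}\operatorname{dist}\big(y^*,\partial f(B_r(x))\big)=0\qquad\text{for all }x\in U. \tag{1.1}$$

Upper semicontinuity is the stronger condition obtained by putting $\partial f(x)$ in place of $\partial f(B_r(x))$. Moreover, if (1.1) holds and $g$ is a selector of $\partial f$ on any dense set $D\subset U$, then

$$\partial f(x)=\bigcap_{r>0}\overline{\operatorname{conv}}\,g(D\cap B_r(x)), \tag{1.2}$$

with the closure taken in the *norm* of $X^*$. With weak star closures, (1.2) holds for every continuous convex function. With norm closures it is a severe restriction: for separable $X$, it forces $\partial f(U)$ to be norm separable. This excludes all Newton derivatives for several basic functionals. It also shows that, on restrictions of translation invariant function spaces, compactness of the embedding into the continuous functions is necessary for Newton differentiability of the maximum and of the cumulated maximum.

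The following earlier results are closest to ours. Chen, Nashed and Qi [7] showed that a Lipschitz mapping always has a Newton derivative at one prescribed point, so the existence question is meaningful only when the same derivative must serve at many points. In $\mathbb R^n$, Gfrerer and Outrata [14] proved that a semismooth derivative exists on an open set exactly when the generalized Jacobian is one, and that the two agree almost everywhere. The counterexamples in [5, 6] concern the particular candidate $\partial f$. Christof and Wachsmuth [8] give sufficient conditions, based on compact embeddings, for pointwise convex operators. Limited and compact operators were characterized in [2, 3] by a different property, the passage from Gâteaux to Fréchet differentiability.

In Banach space theory, it is known that a space is Asplund if it has a Fréchet differentiable bump function [13], or a strongly subdifferentiable (that is, Bouligand differentiable) norm [15]. Related results for duality mappings and convex functions assume upper semicontinuity of the subdifferential [10, 20]. Theorem 2.5 extends the result of [15], and the $C^1$ case of [13], to semismooth bump functions. It requires neither convexity nor semicontinuity of a derivative.

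Section 2 contains the definitions, the mean value inequality and the result on bump functions. In Section 3 we prove the characterization, determine the remainder estimates that imply Bouligand differentiability, and treat compact operators and the maximum functional. Section 4 deals with parametric convex functions. Section 5 collects standard results used in the proofs.

All spaces are real. Statement numbers in [6] refer to the preprint version.

## 2. Newton derivatives and a mean value inequality

Let $X$ and $Y$ be Banach spaces and let $U\subset X$ be nonempty and open. We write $B_r(x)$ for the open ball and $\overline{\operatorname{conv}}$ for the norm closed convex hull. Set-valued mappings have nonempty values.

**Definition 2.1.** A mapping $G:U\rightrightarrows\mathcal L(X,Y)$ is a *Newton derivative* of $F:U\to Y$ at $x\in U$ if

$$\sup_{L\in G(x+h)}\|F(x+h)-F(x)-Lh\|=o(\|h\|)\qquad(h\to0).$$

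It is a Newton derivative *in $U$* if this holds at each $x\in U$. We call $F$ *semismooth in $U$* if it is locally Lipschitz and has a Newton derivative in $U$. We call $F$ *Bouligand differentiable* at $x$ if all directional derivatives $F'(x;h)$ exist and $F(x+h)-F(x)-F'(x;h)=o(\|h\|)$.

For real-valued functions we need only one half of the Newton estimate, and we need the derivative only on a dense set.

**Definition 2.2.** Let $D$ be a dense subset of $U$. A mapping $g:D\to X^*$ is a *one-sided Newton derivative* of $f:U\to\mathbb R$ if for every $x\in U$ and $\varepsilon>0$ there is $\delta>0$ such that

$$f(x)\le f(y)+\langle g(y),x-y\rangle+\varepsilon\|x-y\|\qquad\text{for all }y\in D\cap B_\delta(x). \tag{2.1}$$

The point $x$ need not belong to $D$, and $g$ need not be bounded. Every selector of a Newton derivative in $U$ is a one-sided Newton derivative. The property is preserved when $D$ is replaced by a smaller dense set, or $U$ by an open subset.

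The next inequality has the form introduced by Clarke and Ledyaev [9]; see also [22]. Its feature here is that it uses only finitely many values of $g$, on a prescribed dense set, in an arbitrary Banach space. The proof combines subdivision, as in [6, Proposition 2.3], with a choice of almost minimizers from shrinking convex sets, an idea from the proof of Simons' inequality [19].

**Theorem 2.3.** *Let $f:U\to\mathbb R$ be Lipschitz with a one-sided Newton derivative $g:D\to X^*$. Let $C\subset X$ be nonempty, bounded and convex, and let $x_0+[0,1]C+B_\eta(0)\subset U$ for some $\eta>0$. If*

$$\gamma<\inf_{z\in C}f(x_0+z)-f(x_0), \tag{2.2}$$

*then there is $y^*\in\operatorname{conv}g(D)$ with $\langle y^*,z\rangle\ge\gamma$ for all $z\in C$.*

*Proof.* Let $\ell$ be a Lipschitz constant of $f$ and let $R>0$ bound the norms of the elements of $C$. Choose $\gamma'>\gamma$ which still satisfies (2.2), and put $\kappa=(\gamma'-\gamma)/R$. Suppose that no such $y^*$ exists.

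(1) For every nonempty finite $E\subset D$, the convex set

$$C_E=\{z\in C:\langle g(y),z\rangle<\gamma\text{ for all }y\in E\}$$

is nonempty. Otherwise the image of $C$ under $z\mapsto(\langle g(y),z\rangle)_{y\in E}$ would be disjoint from $(-\infty,\gamma)^E$. Separation in $\mathbb R^E$ would give weights $\lambda_y\ge0$ with sum $1$ such that $\sum_y\lambda_y\langle g(y),z\rangle\ge\gamma$ on $C$, contrary to our supposition.

Define

$$m(s,t,E)=\inf_{z\in C_E}f(s+tz)-f(s)-\gamma't.$$

This is a Lipschitz function of $s$ wherever it is defined. Call $(V,s,t,E)$ *admissible* if $V\subset U$ is open, $E\subset D$ is finite, $s\in E$, $t>0$, and

$$s+[0,t]C+B_{\eta'}(0)\subset V\ \text{ for some }\eta'>0,\qquad m(s,t,E)>0.$$

If $s_0\in D$ is close enough to $x_0$, then $(U,s_0,1,\{s_0\})$ is admissible.

(2) Let $(V,s,t,E)$ be admissible and let $\sigma>0$. We construct an admissible $(V',s',t',E')$ such that $V'$ is a ball of radius at most $\sigma$, $\overline{V'}\subset V$, and

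$$f(x)>f(s)+\langle g(s),x-s\rangle+\kappa\|x-s\|\qquad\text{for all }x\in V'. \tag{2.3}$$

Write $m=m(s,t,E)$. First choose $0<\rho<\min\{\sigma,\eta'\}$ with

$$(\ell+\|g(s)\|+\kappa)\rho<m/4. \tag{2.4}$$

Then choose $N\in\mathbb N$ so large that $\tau=t/N$ satisfies $\tau R<\rho/3$ and $(\ell R+|\gamma'|)\tau\le m/4$. Put $p_0=s$ and $p_{j+1}=p_j+\tau z_j$ for $0\le j<N$, where $z_j\in C_E$ is chosen such that

$$f(p_j+\tau z_j)<\inf_{z\in C_E}f(p_j+\tau z)+\frac m{4N}.$$

By convexity, $p_j\in s+j\tau C_E$, and all points involved lie in $s+[0,t]C$. The numbers $a_j=f(p_j)-f(s)-\gamma'j\tau$ satisfy

$$a_0=0,\qquad a_N\ge m,\qquad |a_{j+1}-a_j|\le m/4.$$

Let $i$ be the largest index with $a_i\le m/2$. Then $i<N$, $a_N-a_i\ge m/2$, and $a_j>m/4$ for all $j\ge i$. Hence there is $j\in\{i,\dots,N-1\}$ with $a_{j+1}-a_j\ge m/(2N)$. For this $j$,

$$m(p_j,\tau,E)>a_{j+1}-a_j-\frac m{4N}>0. \tag{2.5}$$

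Write $p_j=s+j\tau z$ with $z\in C_E$. Since $s\in E$, we have $\langle g(s),z\rangle<\gamma$, and therefore

$$f(p_j)-f(s)-\langle g(s),p_j-s\rangle\ge a_j+(\gamma'-\gamma)j\tau>\frac m4+\kappa\|p_j-s\|.$$

By (2.4), inequality (2.3) holds on $V'=B_\rho(p_j)$. Also $\overline{V'}\subset V$, since $\rho<\eta'$.

By (2.5) and the density of $D$, there is $s'\in D\cap B_{\rho/3}(p_j)$ with $m(s',\tau,E)>0$. Put $t'=\tau$ and $E'=E\cup\{s'\}$. Then $m(s',t',E')>0$ because $C_{E'}\subset C_E$, and $s'+[0,t']C+B_{\rho/3}(0)\subset V'$. Thus the new quadruple is admissible.

(3) Iterating (2), we obtain admissible quadruples $(V_n,s_n,t_n,E_n)$ with $\overline{V_{n+1}}\subset V_n$ and $\operatorname{diam}V_n\to0$. Since $X$ is complete, the sets $V_n$ have a common point $x\in U$, and $s_n\to x$. As $x\in V_{n+1}$, (2.3) holds with $s=s_n\in D$ for every $n$. This contradicts (2.1) with $\varepsilon=\kappa$. ∎

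**Corollary 2.4.** *Let $f:U\to\mathbb R$ be locally Lipschitz with a one-sided Newton derivative $g:D\to X^*$. Let $x\in U$, $x^*\in X^*$ and $\varepsilon\ge0$ satisfy*

$$f(x+h)-f(x)\ge\langle x^*,h\rangle-\varepsilon\|h\|\qquad\text{for all small }h.$$

*Then $\operatorname{dist}\big(x^*,\operatorname{conv}g(D\cap B_r(x))\big)\le\varepsilon$ for every $r>0$.*

*Proof.* We may take $r$ so small that $B_r(x)\subset U$, that $f$ is Lipschitz there, and that the hypothesis holds for $\|h\|<r$. Let $\varepsilon'>\varepsilon$. Apply Theorem 2.3 on $B_r(x)$ to $f-x^*$ and $g-x^*$, with $C=\overline{B_{r/2}(0)}$ and $\gamma=-\varepsilon'r/2$. We obtain $y^*\in\operatorname{conv}g(D\cap B_r(x))$ with $\langle y^*-x^*,z\rangle\ge-\varepsilon'r/2$ on $C$. Thus $\|y^*-x^*\|\le\varepsilon'$. ∎

A *bump function* is a nonzero real function with bounded support. In the next proof, the use of $b^{-2}$ together with Ekeland's principle is classical [11, 13]. Corollary 2.4 takes the place of differentiability at the almost minimizer.

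**Theorem 2.5.** *If $X$ has a semismooth bump function, or an equivalent norm that is semismooth in $X$, then $X$ is an Asplund space. For separable $X$, each of these two properties is equivalent to separability of $X^*$.*

*Proof.* Let $b$ be real-valued and semismooth with Newton derivative $G$, and let $\theta$ be $C^1$ near the range of $b$. Then $\theta\circ b$ has the Newton derivative $\theta'(b(\cdot))G(\cdot)$. Indeed, for $L\in G(y)$ the remainder at $x$ equals

$$\big[\theta(b(y))-\theta(b(x))-\theta'(b(y))(b(y)-b(x))\big]+\theta'(b(y))\big[b(y)-b(x)-L(y-x)\big],$$

and both terms are $o(\|y-x\|)$. In particular, a semismooth equivalent norm yields a semismooth bump function.

Let $b$ be a semismooth bump function, translated so that $b(0)\ne0$. Its restriction to a closed subspace is again a semismooth bump function. By Proposition 5.2, it therefore suffices to assume that $X$ is separable and to show that $X^*$ is separable.

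Put $W=\{b\ne0\}$, and define $f=b^{-2}$ on $W$ and $f=+\infty$ elsewhere. Then $f$ is lower semicontinuous on $X$ and semismooth in $W$. Let $g$ be a selector of a Newton derivative of $f$, restricted to a countable dense set $D\subset W$.

Let $x^*\in X^*$ and $\varepsilon>0$. Since $W$ is bounded, $f-x^*$ is bounded below. Proposition 5.1 gives $x\in W$ with $f(x+h)-f(x)\ge\langle x^*,h\rangle-\varepsilon\|h\|$ for all $h$. By Corollary 2.4, $\operatorname{dist}(x^*,\operatorname{conv}g(D))\le\varepsilon$. Hence $X^*=\overline{\operatorname{conv}}\,g(D)$ is separable.

Conversely, if $X^*$ is separable, then $X$ has an equivalent norm which is $C^1$ away from $0$ (Proposition 5.2). Its subdifferential is a Newton derivative at every $x\neq0$, and at $0$ the remainder vanishes identically. ∎

## 3. Characterization of semismooth convex functions

In this section $U$ is also convex, and $f:U\to\mathbb R$ is convex and continuous. Then $f$ is locally Lipschitz, $\partial f$ has nonempty values and is locally bounded, and $f'(x;h)=\max_{x^*\in\partial f(x)}\langle x^*,h\rangle$; see [18].

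For fixed $x\in U$ and small $h$, put

$$\begin{aligned}
r^B(h)&=f(x+h)-f(x)-f'(x;h),\\
r^N(h)&=\sup_{y^*\in\partial f(x+h)}\big(\langle y^*,h\rangle-f(x+h)+f(x)\big),\\
\Delta(h)&=f(x+2h)-2f(x+h)+f(x).
\end{aligned}$$

The expression under the supremum is nonnegative, so $\partial f$ is a Newton derivative at $x$ exactly when $r^N(h)=o(\|h\|)$. We use the following estimates from [6, Lemmas 3.4 and 3.6]:

$$0\le r^N(h)\le\Delta(h)\le r^N(2h),\qquad 0\le r^B(h)\le\sum_{k=0}^\infty2^kr^N(2^{-k}h). \tag{3.1}$$

**The subdifferential as a Newton derivative.** For subsets $S,T$ of $X^*$, let $e(S,T)=\sup_{s\in S}\operatorname{dist}(s,T)$. Define

$$\vartheta_x(r)=e\big(\partial f(B_{2r}(x)),\partial f(B_r(x))\big).$$

This is the Hausdorff distance between the two sets.

**Theorem 3.1.** *For $x\in U$ the following are equivalent.*

*(i) $\partial f$ is a Newton derivative of $f$ at $x$.*

*(ii) $\Delta(h)=o(\|h\|)$.*

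*(iii) $\vartheta_x(r)\to0$ as $r\downarrow0$.*

*Proof.* The equivalence of (i) and (ii) is contained in (3.1). Let $\ell$ be a Lipschitz constant of $f$ near $x$.

"(iii)⇒(i)": Fix $k\in\mathbb N$, and let $r=\|h\|>0$ be small. By the triangle inequality for $e$,

$$e\big(\partial f(B_{2r}(x)),\partial f(B_{2^{-k}r}(x))\big)\le\sum_{i=0}^k\vartheta_x(2^{-i}r).$$

For $z\in B_{2^{-k}r}(x)$ and $z^*\in\partial f(z)$ we have

$$\langle z^*,h\rangle\le f(z+h)-f(z)\le f(x+h)-f(x)+2^{1-k}\ell r.$$

Approximating $y^*\in\partial f(x+h)$ by such $z^*$ gives

$$\frac{r^N(h)}{\|h\|}\le2^{1-k}\ell+\sum_{i=0}^k\vartheta_x(2^{-i}r).$$

Let first $h\to0$ and then $k\to\infty$.

"(ii)⇒(iii)": Let $\varepsilon>0$, and fix $k$ with $2^{2-k}\ell\le\varepsilon/2$. Put $Q_t(v)=(f(x+tv)-f(x))/t$. Since $Q_{2t}(v)-Q_t(v)=\Delta(tv)/(2t)$, for all small $r$ we have

$$Q_{2^kr}(v)\le Q_r(v)+\varepsilon/2\qquad\text{whenever }\|v\|\le1.$$

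Let $y\in B_{2r}(x)$ and $y^*\in\partial f(y)$. For $\|v\|\le1$,

$$\langle y^*,v\rangle\le\frac{f(y+2^krv)-f(y)}{2^kr}\le Q_{2^kr}(v)+2^{2-k}\ell\le Q_r(v)+\varepsilon.$$

Thus $x$ minimizes $f-y^*$ on $\overline{B_r(x)}$ up to an error $\varepsilon r$. We conclude as in the Brøndsted–Rockafellar theorem. By Proposition 5.1 there is $z$ with $\|z-x\|\le r/2$ which minimizes $f-y^*+2\varepsilon\|\cdot-z\|$ on this ball. As $z$ is an interior point, the sum rule gives $z^*\in\partial f(z)$ with $\|z^*-y^*\|\le2\varepsilon$. Hence $\vartheta_x(r)\le2\varepsilon$. ∎

Since $\vartheta_x(r)\le e(\partial f(B_{2r}(x)),\partial f(x))$, Theorem 3.1 contains the result of [6, Proposition 3.12] that norm upper semicontinuity implies Newton differentiability.

**Arbitrary Newton derivatives.** We first show that unbounded values of a derivative can be discarded.

**Lemma 3.2.** *Let $f$ be Lipschitz on $U$ with constant $\ell$, and let $g:D\to X^*$ be a one-sided Newton derivative of $f$. Then $\{y\in D:\|g(y)\|\le\ell+1\}$ is dense in $U$.*

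*Proof.* Let $U_n$ be the set of all $x\in U$ for which (2.1) holds with $\varepsilon=1$ and $\delta=1/n$. These sets are relatively closed and cover $U$. By Baire's theorem, every nonempty open subset of $U$ contains a ball $W$ that lies in some $U_n$. For $y\in D\cap W$ and all $x$ near $y$,

$$\langle g(y),y-x\rangle\le f(y)-f(x)+\|x-y\|\le(\ell+1)\|x-y\|.$$

Therefore $\|g(y)\|\le\ell+1$. ∎

**Theorem 3.3.** *For a continuous convex function $f$ on an open convex subset $U$ of a Banach space, the following are equivalent.*

*(i) $f$ has a Newton derivative in $U$.*

*(ii) $f$ has a one-sided Newton derivative on some dense subset of $U$.*

*(iii) $\partial f$ is a Newton derivative of $f$ in $U$.*

*(iv) $\vartheta_x(r)\to0$ as $r\downarrow0$ for every $x\in U$.*

*In this case, every one-sided Newton derivative $g:D\to X^*$ has the following properties.*

*(a) For all $x\in U$,*

$$\partial f(x)\subset\bigcap_{r>0}\overline{\operatorname{conv}}\,g(D\cap B_r(x)). \tag{3.2}$$

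*Equality holds if $g$ is a selector of $\partial f$ on $D$.*

*(b) Let $B_\delta(x)\subset U$ and let $\omega:[0,\delta)\to[0,\infty)$ be continuous. If*

$$f(x)\le f(z)+\langle g(z),x-z\rangle+\omega(\|x-z\|)\|x-z\|\qquad\text{for all }z\in D\cap B_\delta(x), \tag{3.3}$$

*then $r^N(h)\le\omega(\|h\|)\|h\|$ for $\|h\|<\delta$.*

*Proof.* The implications (iii)⇒(i)⇒(ii) are clear, and (iii)⇔(iv) is Theorem 3.1. Assume (ii), with derivative $g$. We prove (a) and (b). Then (iii) follows from (b), applied with the constant functions $\omega=\varepsilon$.

Inclusion (3.2) is Corollary 2.4 with $\varepsilon=0$. Suppose that $g$ is a selector of $\partial f$, and let $x+h\in U$. For $z\in D$ near $x$ we have $\langle g(z),h\rangle\le f(z+h)-f(z)$. By continuity of $f$, each $x^*$ in the right-hand side of (3.2) satisfies $\langle x^*,h\rangle\le f(x+h)-f(x)$. This proves equality.

For (b), let $\|h\|<\delta$ and $y=x+h$. Choose a ball $W\subset B_\delta(x)$ about $y$ on which $f$ is Lipschitz with constant $\ell$. By Lemma 3.2, the set $D'=\{z\in D\cap W:\|g(z)\|\le\ell+1\}$ is dense in $W$. For $z\in D'$, (3.3) yields

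$$\langle g(z),h\rangle\le f(z)-f(x)+\omega(\|z-x\|)\|z-x\|+(\ell+1)\|y-z\|.$$

As $z\to y$, the right-hand side tends to $f(y)-f(x)+\omega(\|h\|)\|h\|$. By (3.2), applied on $W$ to $g|_{D'}$, every $y^*\in\partial f(y)$ lies in $\overline{\operatorname{conv}}\,g(D'\cap B_r(y))$ for all $r>0$. Hence

$$\langle y^*,h\rangle\le f(y)-f(x)+\omega(\|h\|)\|h\|,$$

as claimed. ∎

Part (b) implies, for example, that no Newton derivative in $U$ has a higher order than $\partial f$ at any point.

**Corollary 3.4.** *Let $f$ be convex and semismooth in $U$. If $X$ is separable, then $\partial f(U)$ is norm separable. For arbitrary $X$, the set $\{x^*|_Z:x^*\in\partial f(x)\}$ is norm separable in $Z^*$ for every $x\in U$ and every separable closed subspace $Z$.*

*Proof.* For the first assertion, use (3.2) with $D$ countable. For the second, apply the first to the semismooth convex function $h\mapsto f(x+h)$ on $Z\cap(U-x)$. ∎

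**Example 3.5.** None of the following functions has a Newton derivative in any nonempty open set. The underlying spaces are separable, so by Corollary 3.4 it suffices to find a dense set of points at which the subdifferential is not norm separable.

(i) *The norm of $\ell^1$.* At a finitely supported point, the subdifferential contains all choices of signs off the support. These form an uncountable set with mutual distances $2$.

(ii) *The norm of $L^1(0,1)$.* Functions $x$ that vanish on some interval $I$ are dense. The subdifferential at such an $x$ contains $\operatorname{sign}x+\chi_J$ for all intervals $J\subset I$, where $\operatorname{sign}0=0$.

(iii) *The functional $f(x)=\max_{[a,b]}x$ on $C[a,b]$ or on $W^{1,1}(a,b)$.* Put $x_\eta=\min\{x,f(x)-\eta\}$. Then $x_\eta\to x$ in either space as $\eta\downarrow0$; in $W^{1,1}$ this uses $x'=0$ a.e. on $\{x=f(x)\}$. The function $x_\eta$ attains its maximum on a nondegenerate interval $I$, so $\partial f(x_\eta)$ contains the point evaluations $\delta_t$, $t\in I$. Testing with tent functions shows that their mutual distances are bounded away from zero in either dual space.

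**Relation to Bouligand differentiability.** By [6, Proposition 3.7], a remainder $r^N(h)=O(\|h\|^{1+\alpha})$ with $\alpha>0$ implies Bouligand differentiability. On the other hand, [6, Example 3.11], which is adapted from [17], gives a function on $\ell^p$ that is Newton but not Bouligand differentiable at the origin. We now locate the exact threshold, using functions that are semismooth everywhere. Weak star null sequences were used for related counterexamples in [4].

**Proposition 3.6.** *Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing with $\omega(0+)=0$.*

*(i) Let $\int_0^1\omega(s)s^{-1}ds<\infty$. If $r^N(h)\le\omega(\|h\|)\|h\|$ for small $h$, then $f$ is Bouligand differentiable at $x$.*

*(ii) Let $\int_0^1\omega(s)s^{-1}ds=\infty$ and $\dim X=\infty$. Then there is a Lipschitz convex function on $X$ which is semismooth in $X$, satisfies $r^N(h)\le\omega(\|h\|)\|h\|$ at $x=0$ for $0<\|h\|\le1$, and is not Bouligand differentiable at $0$.*

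*Proof.* Part (i) is a direct consequence of (3.1), since

$$\frac{r^B(h)}{\|h\|}\le\sum_{k=0}^\infty\omega(2^{-k}\|h\|)\le\frac1{\ln2}\int_0^{2\|h\|}\frac{\omega(s)}s\,ds.$$

For (ii), choose $1=a_1>a_2>\dots\to0$ with $\int_{a_{k+1}}^{a_k}\omega(s)s^{-1}ds=1$. Define

$$\varphi_k(t)=\int_{a_{k+1}}^{a_k}\max\{|t|-s,0\}\,\frac{\omega(s)}s\,ds.$$

These functions are convex, $C^1$ and $1$-Lipschitz, and each vanishes near $0$. They satisfy $\varphi_k(2a_k)\ge a_k$ and

$$t\varphi_k'(t)-\varphi_k(t)=\int_{[a_{k+1},a_k]\cap[0,|t|]}\omega(s)\,ds\le|t|\,\omega(|t|)\qquad(0<|t|\le1). \tag{3.4}$$

Let $(x_k^*)$ be a weak star null sequence of unit vectors in $X^*$ (Proposition 5.3). Put

$$M(x)=\sup_k|\langle x_k^*,x\rangle|,\qquad f(x)=\sup_k\big(|\langle x_k^*,x\rangle|+\varphi_k(\langle x_k^*,x\rangle)\big).$$

Then $f$ is convex and $2$-Lipschitz, and $M\le f\le2M$.

Let $M(x)>0$, and choose $n$ with $|\langle x_k^*,x\rangle|<M(x)/4$ for $k>n$. On the ball of radius $M(x)/8$ about $x$, the terms with $k>n$ are at most $\frac34M(x)$, whereas $f\ge\frac78M(x)$. Hence $f$ is the maximum of the first $n$ terms there. It thus factors locally through an operator of finite rank, and $\partial f$ is a Newton derivative at $x$ by [6, Proposition 3.17].

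At the origin, $r^N(h)=f'(h;h)-f(h)$. This vanishes if $M(h)=0$. Otherwise, by the local representation just obtained, it equals $t\varphi_k'(t)-\varphi_k(t)$ for some index $k$ active at $h$, with $t=\langle x_k^*,h\rangle\neq0$. So (3.4) gives the asserted estimate. If $M(x)=0$, then $f(x+\cdot)=f$, and the same estimate holds at $x$. Thus $f$ is semismooth in $X$.

Finally, $f'(0;h)=M(h)$. This is clear if $M(h)=0$. If $M(h)>0$, the terms with $|\langle x_k^*,h\rangle|\le M(h)/2$ are at most $\lambda M(h)$ at the point $\lambda h$, and the finitely many other terms equal $\lambda|\langle x_k^*,h\rangle|$ for small $\lambda>0$. Choose $h_k$ with $\langle x_k^*,h_k\rangle=2a_k$ and $\|h_k\|\le\frac52a_k$. Then $h_k\to0$ and

$$r^B(h_k)\ge3a_k-\|h_k\|\ge\|h_k\|/5.$$

Hence $f$ is not Bouligand differentiable at $0$. ∎

**Remark 3.7.** Take $X=c_0$ and the coordinate functionals $x_k^*=e_k^*$ in this construction. Then $\partial f(0)$ is the unit ball of $\ell^1$, while $\partial f(2a_ke_k)=\{2e_k^*\}$. Testing with $(1,1,\dots)\in\ell^\infty$ shows that $\partial f$ is not upper semicontinuous at $0$ even for the weak topology of $X^*$. Thus Corollary 3.4 applies to functions that lack the semicontinuity properties considered in [10, 20].

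**Necessity of compactness.** The next theorem gives the converse of [6, Proposition 3.17].

**Theorem 3.8.** *For $A\in\mathcal L(X,Y)$ the following are equivalent.*

*(i) $A$ is compact.*

*(ii) $f_0\circ A$ is Bouligand differentiable in $X$ for every continuous convex $f_0:Y\to\mathbb R$.*

*(iii) $f_0\circ A$ has a Newton derivative in $X$ for every continuous convex $f_0:Y\to\mathbb R$.*

*(iv) $x\mapsto|Ax|$ has a Newton derivative in $X$ for every equivalent norm $|\cdot|$ on $Y$.*

*Proof.* The implications (i)⇒(ii)⇒(iii) are [6, Propositions 3.17 and 3.7], and (iii)⇒(iv) is trivial.

Suppose that $A$ is not compact. We may assume $\|A\|\le1$. Choose $x_0\in X$ and $y_0^*\in Y^*$ with

$$\|Ax_0\|=\|y_0^*\|=\langle y_0^*,Ax_0\rangle=1.$$

The restriction of $A$ to the hyperplane $H=\ker(y_0^*\circ A)$ is not compact. Hence there is $c\in(0,1)$ such that the image of the unit ball of $H$ is not contained in the closed $c$-neighborhood of any finite-dimensional subspace. By induction and the Hahn–Banach theorem, we find $x_k\in H$ and $y_k^*\in Y^*$, $k\ge1$, of norm at most $1$, such that

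$$\langle y_k^*,Ax_k\rangle=c,\qquad\langle y_k^*,Ax_j\rangle=0\quad(0\le j<k).$$

Put $a_k=(c/2)^k$ for $k\ge0$, and define an equivalent norm on $Y$ by

$$|y|=\max\Big\{\tfrac12\|y\|,\ |\langle y_0^*,y\rangle|,\ \sup_{j\ge1}\big((1-a_j)|\langle y_0^*,y\rangle|+|\langle y_j^*,y\rangle|\big)\Big\}.$$

Let $k\ge1$, $0\le t\le a_{k-1}$ and $y=A(x_0+tx_k)$. Then $\|y\|\le2$ and $\langle y_0^*,y\rangle=1$. The terms of the supremum with $j>k$ equal $1-a_j$, and those with $j<k$ are at most $1-a_j+t\le1$. Consequently

$$|A(x_0+tx_k)|=\max\{1,\,1-a_k+ct\}.$$

Take $h_k=(a_k/c)x_k$ and note that $2a_k/c=a_{k-1}$. The second difference of $|A\cdot|$ at $x_0$ satisfies $\Delta(h_k)=a_k\ge c\|h_k\|$, and $h_k\to0$. By Theorems 3.1 and 3.3, $|A\cdot|$ has no Newton derivative in any neighborhood of $x_0$. ∎

For the maximum functional, compactness is necessary even though the outer function is fixed. We use the following setting.

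**(T)** $\mathcal E$ is a Banach space, continuously embedded in the bounded continuous functions on $\mathbb R^d$, on which translations act isometrically. The set $K\subset\mathbb R^d$ is compact with nonempty interior, and $X=\{u|_K:u\in\mathcal E\}$ carries the quotient norm.

Up to equivalent norms, this covers $C[a,b]$, $C^{0,\alpha}[a,b]$ for $0<\alpha\le1$, and $W^{1,p}(a,b)$ for $1\le p\le\infty$.

**Lemma 3.9.** *Assume (T), and let the embedding $X\subset C(K)$ be noncompact. For every open ball $O\subset K$ there is a separable closed subspace $Z\subset X$ such that $\{\delta_t|_Z:t\in O\}$ is not norm separable.*

*Proof.* Put $\sigma(v)=\sup\{|u(v)-u(0)|:\|u\|_{\mathcal E}\le1\}$. By translation invariance, $|x(s)-x(t)|\le\sigma(s-t)\|x\|_X$ for $s,t\in K$. By the Arzelà–Ascoli theorem, there are therefore $\varepsilon>0$ and $v_n\to0$ with $\sigma(v_n)>\varepsilon$.

Translating again, we find in each open ball $O'\subset K$ two points $s,t$, together with some $x\in X$, $\|x\|_X\le1$, such that $x(s)-x(t)>\varepsilon$. By continuity, this inequality persists when $s$ and $t$ range over two small closed balls in $O'$.

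Starting from $O$, repeat this in the interior of each new ball. We obtain a dyadic tree of nested closed balls and countably many functions $x$. Let $Z$ be their closed linear span. Choose one point in the intersection along each of the uncountably many branches. Points $s,t$ from different branches satisfy $\|\delta_s|_Z-\delta_t|_Z\|>\varepsilon$. ∎

**Theorem 3.10.** *Assume (T). The functional $f(x)=\max_Kx$ has a Newton derivative in $X$ if and only if the embedding $X\subset C(K)$ is compact. In that case it is also Bouligand differentiable in $X$.*

*Proof.* Sufficiency and the last assertion follow from [6, Proposition 3.17]. Since $\delta_t\in\partial f(0)$ for all $t\in K$, necessity follows from Corollary 3.4 and Lemma 3.9. ∎

## 4. Parametric convex functions

Let $(P,\mathcal A,\pi)$ be a $\sigma$-finite measure space, let $1\le q<\infty$, and let $U\subset X$ be open and convex. We consider

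$$F:U\to L^q(P),\qquad(Fx)(p)=f(x,p),$$

where $f:U\times P\to\mathbb R$ is convex in $x$ and $f(x,\cdot)\in L^q(P)$ for all $x$. As in [6, Section 4], we assume that for each $x\in U$ there is $C_x\in L^q(P)$ such that

$$|f(y,p)-f(y',p)|\le C_x(p)\|y-y'\|\quad\text{a.e. in }p,\qquad\text{for all }y,y'\text{ near }x. \tag{4.1}$$

In [6, Proposition 4.1], a Newton derivative of $F$ is obtained by assuming that every $f(\cdot,p)$ has one. In the convex case we replace this assumption by a condition on a single scalar function, which is also necessary. We do not treat the nonconvex case.

Define

$$\partial F(x)=\{L\in\mathcal L(X,L^q(P)):Lh\le F(x+h)-F(x)\text{ a.e., whenever }x+h\in U\}.$$

This set contains the operators constructed in [6] from selectors of $\partial_xf$. It is nonempty even when $X$ is not separable. Indeed, the pointwise directional derivative $S(h)(p)=f'_x((x,p);h)$ defines a sublinear mapping $S:X\to L^q(P)$ with $|S(h)|\le C_x\|h\|$. Proposition 5.4 gives a linear $L\le S$. Then $|Lh|\le C_x\|h\|$, and $L\in\partial F(x)$.

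Let $q'$ be the conjugate exponent. Fix any $w\in L^{q'}(P)$ with $w>0$ a.e., and put

$$\Phi(x)=\int_Pf(x,p)\,w(p)\,d\pi.$$

This function is convex and locally Lipschitz.

**Theorem 4.1.** *Under the assumptions above, the following are equivalent.*

*(i) $F:U\to L^q(P)$ has a Newton derivative in $U$.*

*(ii) $\Phi$ has a Newton derivative in $U$.*

*(iii) $\partial F$ is a Newton derivative of $F$ in $U$.*

*Proof.* The implication (iii)⇒(i) is trivial, and (i)⇒(ii) follows by composing with the functional defined by $w$.

Assume (ii) and fix $x\in U$. For small $h$, put $\Delta_F(h)=F(x+2h)-2F(x+h)+F(x)$. Convexity and (4.1) give $0\le\Delta_F(h)\le2C_x\|h\|$ a.e. Theorems 3.3 and 3.1, applied to $\Phi$, give

$$\int_P\Delta_F(h)\,w\,d\pi=o(\|h\|).$$

Since $w>0$, every sequence $0\ne h_n\to0$ has a subsequence along which $\Delta_F(h_n)/\|h_n\|\to0$ a.e. Dominated convergence now shows that $\|\Delta_F(h)\|_{L^q}=o(\|h\|)$.

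For $L\in\partial F(x+h)$, the defining inequality in the directions $-h$ and $h$ yields

$$0\le Lh-F(x+h)+F(x)\le\Delta_F(h)\qquad\text{a.e.}$$

This proves (iii). ∎

**Example 4.2.** Condition (ii) can hold although no $f(\cdot,p)$ is semismooth. Let $I_k\subset P=(0,1)$ be intervals with lengths $|I_k|\to0$ such that each $p$ belongs to infinitely many of them. On $X=\ell^1$ define

$$f(x,p)=\sum_k\chi_{I_k}(p)\,|x_k|.$$

Then (4.1) holds with $C_x=1$. As in Example 3.5(i), no $f(\cdot,p)$ has a Newton derivative in any nonempty open set. With $w=1$, however, $\Phi(x)=\sum_k|I_k|\,|x_k|$ is the composition of the $\ell^1$ norm with a compact diagonal operator. By Theorems 3.8 and 4.1, $F:\ell^1\to L^q(0,1)$ is semismooth for every $1\le q<\infty$.

**Corollary 4.3.** *Assume (T) with $K=[a,b]$, and let $1\le q<\infty$. The cumulated maximum*

$$F:X\to L^q(a,b),\qquad(Fx)(p)=\max_{a\le s\le p}x(s),$$

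*has a Newton derivative in $X$ if and only if the embedding $X\subset C[a,b]$ is compact. In particular, for $X=W^{1,m}(a,b)$ this holds exactly when $m>1$.*

*Proof.* Sufficiency is [6, Example 4.6]. If $F$ has a Newton derivative, then so does $\Phi(x)=\int_a^b(Fx)(p)\,dp$. Let $c=(a+b)/2$. For $t\in(a,c)$ and all $x\in X$,

$$\Phi(x)\ge(c-a)x(a)+(b-c)x(t).$$

Thus $(c-a)\delta_a+(b-c)\delta_t\in\partial\Phi(0)$. By Corollary 3.4, the set $\{\delta_t|_Z:t\in(a,c)\}$ is norm separable for every separable closed subspace $Z$. By Lemma 3.9, the embedding is compact. ∎

## 5. Appendix: results from functional analysis

**Proposition 5.1** (Ekeland; see [18]). *Let $\psi$ be a proper lower semicontinuous function, bounded below, on a closed subset $M$ of a Banach space. Let $\alpha,\lambda>0$, and let $x\in M$ satisfy $\psi(x)\le\inf_M\psi+\alpha$. Then there is $z\in M$ with $\|z-x\|\le\lambda$, $\psi(z)\le\psi(x)$, and*

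$$\psi(u)\ge\psi(z)-(\alpha/\lambda)\|u-z\|\qquad\text{for all }u\in M.$$

**Proposition 5.2** (see [11, 18]). *A Banach space is an Asplund space if and only if each of its separable closed subspaces has a separable dual. If $X^*$ is separable, then $X$ has an equivalent norm which is continuously Fréchet differentiable on $X\setminus\{0\}$.*

**Proposition 5.3** (Josefson–Nissenzweig; see [12, Chapter XII]). *The dual of every infinite-dimensional Banach space contains a weak star null sequence of unit vectors.*

**Proposition 5.4** (Hahn–Banach–Kantorovich; see [1]). *Every sublinear mapping from a real vector space into a Dedekind complete vector lattice, such as $L^q(P)$ with $1\le q<\infty$, dominates a linear mapping.*
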